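# Optimal Stability of Sensor Degradation Correction under Nearly Constant Sampling Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the correction of sensor degradation must amplify measurement errors. In the model of Kolar, Šikonja and Treven (2020), identical sensors with known exposures observe an unknown positive signal through an unknown monotone degradation. We consider worst-case relative errors in $L^p$, $1\le p<\infty$, and recovery of the signal up to a constant factor. With a main sensor and one less exposed back-up, the amplification is unbounded for every continuous, strictly increasing exposure schedule. It is also unbounded for any number of sensors whose sampling rates are piecewise constant with finitely many changes.

Our main theorem concerns $m\ge3$ sensors whose rates may deviate from distinct nominal values by a small fraction $\eta$. For every choice of nominal rates, we find the smallest possible amplification up to factors independent of $\eta$. It is at least of order $\eta^{-1/(m-1)}$, and explicit nominal rates attain this order. The schedules that match the lower bound are built from monotone expanders.

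## 1 Introduction

Radiometers that monitor total solar irradiance lose sensitivity when exposed to the Sun. A mission therefore carries a main sensor and one or more identical back-ups, which are opened less often. The loss is inferred by comparing their readings.

Kolar et al. (2020) proved that, without noise, two sensors determine both the signal and the degradation, with no parametric model for either. They left the noisy case open. We ask whether their theorem can be strengthened to a stability estimate, in which measurement errors of size $\delta$ change the corrected signal by at most $\kappa\delta$. We call the least such $\kappa$ the *condition number*. Errors are relative and worst-case, they are measured in $L^p$ with $p<\infty$, and a constant factor in the signal is ignored.

In their two-sensor setting the condition number is infinite. Further back-ups at constant rates do not make it finite. It does become finite if one of two back-ups varies its rate in a suitable way, by an arbitrarily small amount. Our goal is the exact trade-off between this amount and the condition number.

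Let the nominal rates be $1=\alpha_1>\alpha_2>\dots>\alpha_m>0$, with $m\ge3$. Put $\theta_j=\log\alpha_j/\log\alpha_2$, and let $\langle x\rangle$ be the distance from $x$ to the nearest integer. If each back-up rate must stay within a factor $1\pm\eta$ of its nominal value, we show that for small $\eta$ the best condition number has the order of

$$
K(\eta)=\Big(\min_{q\in\mathbb Z,\ q\ge1}\ \max\{q\eta,\langle q\theta_3\rangle,\dots,\langle q\theta_m\rangle\}\Big)^{-1}. \tag{1}
$$

For example, the order is $\eta^{-1}$ for the rates $(1,\frac12,\frac14)$ and $\eta^{-1/2}$ for $(1,\frac12,2^{-\sqrt2})$. No three nominal rates give a better order than the latter.

### 1.1 Related Work

Correction by a less exposed radiometer is used by Anklin et al. (1998). The closest work to ours is Kolar et al. (2020), whose guarantees concern exact data.

Diophantine approximation is known to govern boxcar deconvolution (Johnstone and Raimondo, 2004) and its multichannel version (Pensky and Sapatinas, 2011). Our sinusoidal test functions are of the same kind as those used there. The kernels in those problems are translation invariant, and the problems remain ill-posed.

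Bourgain and Yehudayoff (2013) constructed expanding families of monotone maps. Boutonnet et al. (2017) generalized their theorem and gave quantitative versions near the identity. In both works the number of maps may grow as the maps approach the identity. Dvir and Wigderson (2010) showed that a replacement product preserves monotonicity. Dujmović et al. (2016) obtained expanders with the least possible number of monotone matchings, with no constraint on slopes. From these last two papers we take the idea of placing different maps on different copies of the space.

Here both the number of maps and their slopes are prescribed, and we find the optimal order of expansion. To our knowledge this trade-off has not been determined before. The upper bound uses two published results, stated where needed: the transference theorem of Banaszczyk (1993) and the Hecke operator bound of Clozel et al. (2001).

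Section 2 defines the condition number and gives a correction method. Section 3 proves the lower and upper bounds. Section 4 treats finitely many readings, and Section 5 evaluates (1). The appendix constructs the expanders.

### 1.2 Notation

Time runs over $[0,1]$ and is measured by the exposure of the main sensor. A *schedule* is a tuple $e=(e_1,\dots,e_m)$ of continuous, strictly increasing exposure functions with

$$e_1(t)=t,\qquad e_j(0)=0,\qquad e_j(t)<t\quad(t>0,\ j\ge2).$$

It is *regular* if every $e_j$ is bi-Lipschitz, and then $e_j'$ is the sampling rate. The set $\mathcal E(\alpha,\eta)$ consists of the regular schedules with $|e_j'/\alpha_j-1|\le\eta$ almost everywhere.

Norms are taken on $[0,1]$, and always $1\le p<\infty$. We write

$$[g]_p=\inf_{a\in\mathbb R}\|g-a\|_p,\qquad R_p(g)=\max_j\|g-g\circ e_j\|_p .$$

The positive constants $c,C$, and those implied by $\asymp$, depend only on $\alpha$ and $p$. In the appendix they are absolute.

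## 2 Stability Modeling and Correction

A *scenario* consists of a continuous signal $s:[0,1]\to(0,\infty)$ and a continuous nonincreasing degradation $d:[0,1]\to(0,1]$ with $d(0)=1$. Its exact readings are

$$y_j(t)=s(t)\,d(e_j(t)),\qquad j=1,\dots,m.$$

### 2.1 Condition Number

Let $\kappa_p(e)$ be the least $\kappa$ such that all pairs of scenarios satisfy

$$[\log\tilde s-\log s]_p\le\kappa\max_j\|\log\tilde y_j-\log y_j\|_p, \tag{2}$$

with $\kappa_p(e)=\infty$ if there is none.

This quantity constrains every correction method. Suppose (2) fails for a pair whose log-readings are at distance $\delta$. The readings of one scenario are then within $\delta$ of both, so any method errs by more than $\kappa\delta/2$ on one of them. Conversely, if the data have error at most $\delta$, any scenario that fits them within $\delta$ has signal error at most $2\kappa_p(e)\delta$.

For a regular schedule, let $P_p=P_p(e)$ be the least constant, possibly infinite, such that

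$$[g]_p\le P_p\,R_p(g)\qquad\text{for all }g\in L^p.$$

We will use the coarea identities for the level sets $A_u=\{g>u\}$:

$$[g]_1=\int_{\mathbb R}\min(|A_u|,1-|A_u|)\,du,\qquad |g(x)-g(y)|=\int_{\mathbb R}|1_{A_u}(x)-1_{A_u}(y)|\,du. \tag{3}$$

**Lemma 1.**

(a) If $\kappa_p(e)<\infty$, then $[g]_p\le\kappa_p(e)R_p(g)$ for every continuous $g$ of bounded variation.

(b) For a regular schedule, $P_p\le\kappa_p(e)\le1+2P_p$.

(c) For a regular schedule with all $e_j'\ge\beta>0$, we have $P_p\le p(1+\beta^{-1})P_1$ and $P_1\le m(2P_p)^p$.

*Proof.* (a) We may assume $g(0)=0$. Let $v(t)$ be the variation of $g$ on $[0,t]$. Both

$$(s,d)=(1,\exp(-v))\quad\text{and}\quad(\tilde s,\tilde d)=(\exp(-g),\exp(g-v))$$

are scenarios. They satisfy $\log\tilde y_j-\log y_j=g\circ e_j-g$, so (2) gives the claim.

(b) The first inequality follows from (a), because Lipschitz functions are dense in $L^p$ and composition with $e_j$ is bounded. For the second, put $g=\log(\tilde d/d)$ and $u_j=\log(\tilde y_j/y_j)$. Then $g-g\circ e_j=u_1-u_j$ and $\log(\tilde s/s)=u_1-g$.

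(c) This is the standard extrapolation argument (cf. Matoušek, 1997). Let $g$ have median $0$ and put $h=|g|^{p-1}g$. Then $[h]_1=\|g\|_p^p$ and

$$|h-h\circ e_j|\le p\,|g-g\circ e_j|\,\big(|g|^{p-1}+|g\circ e_j|^{p-1}\big).$$

Hölder's inequality gives $\|g\|_p^p\le P_1\,p(1+\beta^{-1})R_p(g)\|g\|_p^{p-1}$, which is the first bound. For the second, every measurable set $A$ satisfies

$$2^{-p}\min(|A|,1-|A|)\le[1_A]_p^p\le P_p^p\sum_j\|1_A-1_A\circ e_j\|_1 .$$

Integrate over level sets using (3). ∎

The constant factor in the signal has to be ignored in (2). Indeed, apply the construction in (a) to $g(t)=\min(1,nt)$. For every schedule, $R_p(g)\to0$ while $\|g\|_p\to1$ as $n\to\infty$.

### 2.2 Iterative Correction

Let $e$ be regular with all $e_j'\ge\beta>0$. Define the operator $\mathcal D g=(g-g\circ e_j)_{j\ge2}$ from $L^2$ to $(L^2)^{m-1}$, and put $B=m(1+\beta^{-1/2})^2\ge\|\mathcal D\|^2$. We apply the iteration of Landweber (1951) to the log-ratios.

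**Algorithm 1** (CorrectAll). The input is the measured log-readings $\ell_1,\dots,\ell_m$.

1. Set $v=(\ell_1-\ell_j)_{j\ge2}$ and $g_0=0$.
2. For $n=0,1,\dots$, set $g_{n+1}=g_n+B^{-1}\mathcal D^*(v-\mathcal Dg_n)$.
3. After $n$ steps, return $\hat s_n=\exp(\ell_1-g_n)$.

Corollary 1 below bounds its error.

## 3 Stability Theorems

We begin with two sensors, continue with piecewise constant rates, and then treat nearly constant rates.

**Proposition 1** (two sensors). If $m=2$, then $\kappa_p(e)=\infty$ for every schedule.

*Proof.* Let $t_0=1$ and $t_{n+1}=e_2(t_n)$. This sequence decreases to a fixed point of $e_2$, hence to $0$. On $[t_1,1]$, let $g_n$ be a fixed tent function of height $1$ that vanishes at both ends. Extend it to $[t_n,1]$ by $g_n(e_2(t))=g_n(t)$, and set $g_n=0$ on $[0,t_n]$.

The function $g_n$ is continuous and has bounded variation. The difference $g_n-g_n\circ e_2$ is bounded by $1$ and vanishes outside $[t_n,t_{n-1}]$, so $R_p(g_n)\to0$. The fixed tent keeps $[g_n]_p$ bounded away from $0$. Lemma 1(a) gives the claim. ∎

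The next proof uses the amenability of the affine group. It is a continuous analogue of the obstruction to affine expanders found by Klawe (1984).

**Proposition 2** (piecewise constant rates). Let $m\ge2$. If every $e_j$ is piecewise affine with finitely many pieces, then $\kappa_p(e)=\infty$.

*Proof.* The schedule is regular, so by Lemma 1(b,c) it suffices to show $P_2=\infty$. Fix $\varepsilon>0$. The slopes of the pieces generate a subgroup of $(\mathbb R_{>0},\cdot)$ isomorphic to some $\mathbb Z^k$. A large box $F$ in this group satisfies $|\lambda F\,\triangle\,F|\le\varepsilon|F|$ for every slope $\lambda$.

By recurrence of rotations on a torus, there are $\omega_n\to\infty$ such that $\omega_n\xi b\to0$ modulo $2\pi$ for every $\xi\in F$ and every intercept $b$. Put

$$g_n(t)=\sum_{\xi\in F}\cos(\omega_n\xi t).$$

Cosines with distinct $\xi>0$ are asymptotically orthogonal on every interval, and their means tend to $0$. Thus $[g_n]_2^2\to|F|/2$. On a piece $J$ where $e_j(t)=\lambda t+b$, we have uniformly

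$$g_n(e_j(t))=\sum_{\xi\in\lambda F}\cos(\omega_n\xi t)+o(1).$$

Hence $\int_J|g_n\circ e_j-g_n|^2\to|J|\,|\lambda F\triangle F|/2$. Summing over the pieces gives $\limsup R_2(g_n)^2\le\varepsilon|F|/2$. Therefore $P_2\ge\varepsilon^{-1/2}$. ∎

From now on $m\ge3$. We use the coordinate $x=x(t)$ defined by $t=\alpha_2^{\,x}$. In it, the nominal exposure map $t\mapsto\alpha_jt$ becomes the shift $x\mapsto x+\theta_j$, with $\theta_2=1$.

**Proposition 3** (lower bound). If $0<\eta\le\frac12$ and $e\in\mathcal E(\alpha,\eta)$, then $\kappa_p(e)\ge cK(\eta)$.

*Proof.* Integrating the rate constraint gives $|e_j(t)/(\alpha_jt)-1|\le\eta$. Consequently

$$|x(e_j(t))-x(t)-\theta_j|\le C\eta .$$

Let $q$ attain the minimum in (1), and put $g(t)=\sin(2\pi q\,x(t))$. Pointwise,

$$|g\circ e_j-g|\le2\pi(\langle q\theta_j\rangle+Cq\eta)\le C/K(\eta).$$

On the other hand, restricting to $t\in[\alpha_2,1]$ gives

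$$[g]_p\ge[g]_1\ge c\inf_a\int_0^1|\sin(2\pi qx)-a|\,dx=2c/\pi .$$

Lemma 1(b) completes the proof. ∎

The matching construction needs two lemmas. The first shows that $O(K)$ nominal shifts reach every point of the circle within $O(K\eta)$.

**Lemma 2.** Let $0<\eta\le\frac12$ and $K=K(\eta)$.

(a) $\max\{2,\frac12\eta^{-1/(m-1)}\}\le K\le\eta^{-1}$.

(b) For every $z\in\mathbb R$ there are integers $l,k_3,\dots,k_m$ with $|k_j|\le mK$ and $|z-l-\sum_{j\ge3}k_j\theta_j|\le mK\eta$.

*Proof.* (a) The choice $q=1$ gives $K\ge2$, and $q\eta\ge\eta$ gives $K\le\eta^{-1}$. Let $J=\lfloor\eta^{-1/(m-1)}\rfloor$. By Dirichlet's theorem, some $1\le q\le J^{m-2}$ has $\langle q\theta_j\rangle\le1/J$ for all $j\ge3$. Also $q\eta\le1/J$, so $K\ge J$.

(b) Write $\theta=(\theta_3,\dots,\theta_m)$. The following lattices in $\mathbb R^{m-1}$ are dual to each other:

$$\Lambda=\{(k,(k\cdot\theta+l)/\eta):k\in\mathbb Z^{m-2},\,l\in\mathbb Z\},$$

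$$\Lambda^*=\{(n-q\theta,\,q\eta):n\in\mathbb Z^{m-2},\,q\in\mathbb Z\}.$$

By (1), every nonzero vector of $\Lambda^*$ has length at least $1/K$. The transference theorem (Banaszczyk, 1993) states that in dimension $r$, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $r/2$. So some point of $\Lambda$ lies within $mK$ of $(0,z/\eta)$. ∎

The second lemma is a quantitative form of the theorem of Bourgain and Yehudayoff (2013); compare Remark 1.6 of Boutonnet et al. (2017). We need this particular normalization and derive it in the appendix.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. For every $0<\eta\le\frac12$ there are $N\le\eta^{-C_0}$ smooth maps $\psi_i:[0,1]\to\mathbb R$ with $|\psi_i'-1|\le\eta$, such that every $\varphi\in L^1[0,1]$ satisfies

$$[\varphi]_1\le\frac{C_0}{N}\sum_{i=1}^N\int_{[0,1]\cap\psi_i^{-1}[0,1]}|\varphi\circ\psi_i-\varphi| .$$

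We now fit all these maps into the schedule of one sensor. Sensor 2 forces any function with small $R_1$ to be nearly periodic in $x$. Sensor 3 can then apply a different circle map in each period. A bounded number of periods carry small rotations, and one further period carries all the $\psi_i$ side by side.

**Proposition 4** (construction). There are $C_1\ge1$ and $\eta_1>0$, depending only on $\alpha$, such that for $0<\eta\le\eta_1$ some $e\in\mathcal E(\alpha,C_1\eta)$ has $P_1(e)\le CK(\eta)$.

*Proof.* Assume $\eta\le\frac18$, write $K=K(\eta)$, and take the maps of Lemma 3.

*Step 1: the schedule.* Set

$$H=\lceil1/\eta\rceil,\qquad Q=2NH,\qquad b=\lceil K\rceil,\qquad a_*=\lfloor\eta Q\rfloor/Q .$$

Then $2/\eta\le Q\le\eta^{-C}$ and $\eta/2\le a_*\le\eta$. Let $a_1,\dots,a_L$ list $a_*$ and all numbers $b^i/Q\le\eta$ with integer $i\ge0$. Lemma 2(a) gives $b^2\ge\eta^{-1/(m-1)}$, so

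$$L\le2+\frac{\log Q}{\log b}\le C .$$

Thus $M=2L+2$ is bounded independently of $\eta$.

For $j\ge3$, choose $\tau_j\in Q^{-1}\mathbb Z$ with $|\tau_j-\theta_j|\le1/Q$. For $1\le i\le N$, choose $z_i\in H^{-1}\mathbb Z$ with $|\psi_i(0)-z_i|\le\eta$, and put

$$r_i(y)=\psi_i(y)-y-z_i .$$

Then $|r_i|\le2\eta$ and $|r_i'|\le\eta$ on $[0,1]$. Define a continuous function $w$ on $[0,\infty)$ as follows:

- $w=0$ on $[0,1]$ and on $[M+1,\infty)$;
- $w=a_l$ on $[2l,2l+1]$, for $1\le l\le L$;
- $w\big(M+\frac{2i-2+y}{2N}\big)=\frac{r_i(y)}{2N}$, for $1\le i\le N$ and $0\le y\le1$;
- $w$ is affine on each remaining interval.

The remaining intervals have length $1$ or $1/(2N)$. At the ends of the short ones, $|w|\le\eta/N$. Hence $|w|\le\eta$ everywhere and $|w'|\le4\eta$ almost everywhere.

Put $w_3=w$ and $w_j=0$ for $j\ge4$, and define

$$e_2(t)=\alpha_2t,\qquad e_j(t)=\alpha_2^{\,x+\tau_j+w_j(x)}\quad(j\ge3,\ x=x(t)).$$

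For $j\ge3$,

$$e_j'(t)=\alpha_2^{\,\tau_j+w_j(x)}(1+w_j'(x))=\alpha_j(1+O(\eta)).$$

So for small $\eta$ this is a schedule in $\mathcal E(\alpha,C_1\eta)$.

The map $x\mapsto x+w(x)$ has derivative in $[\frac12,\frac32]$. Every $1$-periodic function $u$ therefore satisfies

$$\int_k^{k+1}|u(x+w(x))|\,dx\le4\|u\|_1\qquad(k\ge0). \tag{4}$$

*Step 2: passage to the circle.* Fix $g\in L^1$, and put $\delta=R_1(g)$ and $G(x)=g(\alpha_2^{\,x})$. Let $f$ be the $1$-periodic function that equals $G$ on $[0,1)$.

Let $X=\lceil M+\theta_m+3\rceil$. Since $X\le C$, the measures $dx$ and $dt$ are comparable for $x\in[0,X]$. Sensor 2 gives $\int_0^X|G(x+1)-G(x)|\,dx\le C\delta$, and telescoping gives $\int_0^X|G-f|\le C\delta$. We may therefore replace $G$ by $f$ in the bounds for the other sensors:

$$\int_0^{M+1}|f(x+\tau_j+w_j(x))-f(x)|\,dx\le C\delta\qquad(j\ge3). \tag{5}$$

Define $D(a)=\|f(\cdot+a)-f\|_1$. This function is even, subadditive and $1$-periodic. Restricting (5) to $[0,1]$ gives $D(\tau_j)\le C\delta$. Now combine (5) for $j=3$ with (4) for $u=f(\cdot+\tau_3)-f$. We obtain

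$$\int_0^{M+1}|f(x+w(x))-f(x)|\,dx\le C\delta. \tag{6}$$

Restricting (6) to $[2l,2l+1]$ gives $D(a_l)\le C\delta$ for every $l$.

*Step 3: rotations.* We claim that

$$D(z)\le CK\delta\qquad\text{for all }z\in Q^{-1}\mathbb Z. \tag{7}$$

Take $l$ and $k_j$ from Lemma 2(b). The number $z'=z-l-\sum_jk_j\tau_j$ lies in $Q^{-1}\mathbb Z$, and

$$|z'|\le mK\eta+m^2K/Q\le CK\eta .$$

Write $z'=ka_*+z''$ with $k\in\mathbb Z$ and $0\le z''<a_*$. Then $|k|\le CK$. Expanding the integer $Qz''$ in base $b$ expresses $z''$ as a sum of at most $Lb\le CK$ terms from $\{a_1,\dots,a_L\}$.

Thus, modulo $1$, the number $z$ is a sum of at most $CK$ terms $\pm\tau_j$ and $\pm a_l$. Subadditivity proves (7).

Let $\bar f=Q^{-1}\sum_{k=0}^{Q-1}f(\cdot+k/Q)$. It has period $1/Q$, and (7) gives

$$\|f-\bar f\|_1\le CK\delta. \tag{8}$$

*Step 4: finer scales.* Put $\varphi(y)=\bar f(y/(2N))$. This function has period $1/H$, and hence also period $1$. It has the same distribution on $[0,1]$ as $\bar f$.

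Let $x=M+\frac{2i-2+y}{2N}$ with $y\in[0,1]$. Since $z_i\in H^{-1}\mathbb Z$,

$$\bar f(x)=\varphi(y),\qquad \bar f(x+w(x))=\varphi(y+r_i(y))=\varphi(\psi_i(y)).$$

Using (4), (6) and (8), we get

$$
\begin{aligned}
\frac1{2N}\sum_{i=1}^N\int_0^1|\varphi\circ\psi_i-\varphi|
&\le\int_M^{M+1}|\bar f(x+w(x))-\bar f(x)|\,dx\\
&\le C\delta+5\|f-\bar f\|_1\le CK\delta .
\end{aligned}
$$

By Lemma 3, $[\bar f]_1=[\varphi]_1\le CK\delta$. With (8), this yields a constant $a$ such that $\|f-a\|_1\le CK\delta$.

*Step 5: the whole interval.* The last bound gives $\int_{\alpha_2}^1|g-a|\le CK\delta$. Moreover,

$$\int_0^{\alpha_2}|g-a|=\alpha_2\|g\circ e_2-a\|_1\le\alpha_2\big(\|g-a\|_1+\delta\big).$$

Adding the two inequalities gives $(1-\alpha_2)\|g-a\|_1\le CK\delta$. ∎

**Theorem 1.** Let $m\ge3$ and $1=\alpha_1>\alpha_2>\dots>\alpha_m>0$. There is $\eta_0=\eta_0(\alpha)>0$ such that, for $0<\eta\le\eta_0$ and $1\le p<\infty$,

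$$c\,K(\eta)\le\inf_{e\in\mathcal E(\alpha,\eta)}\kappa_p(e)\le C\,K(\eta),$$

where $c,C>0$ depend only on $\alpha$ and $p$. For each $\eta$, one schedule gives the upper bound for all $p$, and in it only sensor 3 has a nonconstant rate.

*Proof.* The lower bound is Proposition 3. For the upper bound, apply Proposition 4 with $\eta/C_1$ in place of $\eta$. By (1), $K(\eta/C_1)\le C_1K(\eta)$. All rates are at least $\alpha_m/2$, so Lemma 1(b,c) gives $\kappa_p(e)\le1+CP_1(e)\le CK(\eta)$. ∎

For these schedules, Algorithm 1 converges geometrically and achieves the optimal order of error amplification in $L^2$.

**Corollary 1** (correction of noisy data). Take the schedule of Theorem 1 and any scenario. If $\|\ell_j-\log y_j\|_2\le\delta$ for all $j$, then Algorithm 1 with $\beta=\alpha_m/2$ satisfies

$$[\log\hat s_n-\log s]_2\le\big(1-cK(\eta)^{-2}\big)^n[\log d]_2+CK(\eta)\,\delta .$$

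*Proof.* Let $g$ be $\log d$ minus its mean. Then $v=\mathcal Dg+\xi$ with $\|\xi\|\le2\sqrt m\,\delta$. Since $\mathcal D1=0$, all iterates have mean zero. On mean-zero functions, $P_2^{-2}\le\mathcal D^*\mathcal D\le B$. Hence the operator $E=\mathrm{Id}-B^{-1}\mathcal D^*\mathcal D$ satisfies $0\le E\le1-(BP_2^2)^{-1}$ there. By induction,

$$g_n-g=-E^ng+(\mathrm{Id}-E^n)(\mathcal D^*\mathcal D)^{-1}\mathcal D^*\xi .$$

The operator $(\mathcal D^*\mathcal D)^{-1}\mathcal D^*$ has norm at most $P_2\le CK(\eta)$. Finally, $\log\hat s_n-\log s=(\ell_1-\log y_1)+(\log d-g_n)$. ∎

## 4 Discrete Sampling

A real sensor takes finitely many readings, so it follows a schedule only up to rounding. We show that the $L^2$ inequality survives rounding, at a resolution proportional to the number of readings.

Take the schedule of Theorem 1, with $\eta_0$ small enough that all back-up rates are below $1$. Let the main sensor read at the times $1/T,2/T,\dots,1$, and let each reading add $1/T$ to a sensor's exposure. Sensor $j\ge2$ takes its $k$-th reading, for $1\le k\le Te_j(1)$, at time

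$$t_{jk}=\big\lceil Te_j^{-1}(k/T)\big\rceil/T .$$

For fixed $j$ these times are distinct. With $g=\log d$, the log-ratio of the two simultaneous readings is $g(t_{jk})-g(k/T)$.

**Proposition 5.** There is a constant $C$ such that, if $T\ge CK(\eta)^2n$, every $g$ that is constant on each cell $((i-1)/n,i/n]$, $1\le i\le n$, satisfies

$$[g]_2^2\le\frac{CK(\eta)^2}{T}\sum_{j\ge2}\sum_k|g(t_{jk})-g(k/T)|^2 .$$

*Proof.* Assume that $g$ has mean zero, and fix $j\ge2$. A change of variables gives

$$\|g-g\circ e_j\|_2^2\le C\int_0^{e_j(1)}|g(e_j^{-1}(u))-g(u)|^2\,du .$$

Let $Z$ be the set of $u\in[0,e_j(1)]$ such that $u$ or $e_j^{-1}(u)$ lies within $(1+2/\alpha_m)/T$ of a multiple of $1/n$.

For $u\notin Z$, put $k=\lceil Tu\rceil$. Then $k\le Te_j(1)$, since otherwise $e_j^{-1}(u)$ would be within $2/(\alpha_mT)$ of $1$. The points $u$ and $k/T$ lie in one cell, and so do $e_j^{-1}(u)$ and $t_{jk}$. Hence the integral outside $Z$ is at most $T^{-1}\sum_k|g(t_{jk})-g(k/T)|^2$.

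Since $e_j$ is bi-Lipschitz, both $Z$ and $e_j^{-1}(Z)$ meet each cell in measure at most $C/T$. The integral over $Z$ is therefore at most $C(n/T)\|g\|_2^2$. Insert both bounds into $\|g\|_2^2\le CK(\eta)^2R_2(g)^2$. The assumption on $T$ lets us absorb the contribution of $Z$ into the left side. ∎

## 5 Results for Specific Rates

The vector $\theta=(\theta_3,\dots,\theta_m)$ is *badly approximable* if, for some $c>0$, we have $\max_j\langle q\theta_j\rangle\ge c\,q^{-1/(m-2)}$ for all $q\ge1$.

**Corollary 2.** Under the assumptions of Theorem 1, write $\kappa^*(\eta)=\inf_{e\in\mathcal E(\alpha,\eta)}\kappa_p(e)$. As $\eta\to0$:

(a) For all nominal rates, $c\,\eta^{-1/(m-1)}\le\kappa^*(\eta)\le C\eta^{-1}$.

(b) If all $\theta_j$ are rational, then $\kappa^*(\eta)\asymp\eta^{-1}$.

(c) If $\theta$ is badly approximable, then $\kappa^*(\eta)\asymp\eta^{-1/(m-1)}$.

(d) For almost every $\theta$, $\kappa^*(\eta)=\eta^{-1/(m-1)+o(1)}$.

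*Proof.* By Theorem 1 it suffices to evaluate $K$. Part (a) is Lemma 2(a). For (b), let $q$ in (1) be a common denominator.

Suppose that $\max_j\langle q\theta_j\rangle\ge cq^{-\nu}$ for all $q$. Separating $q\ge\eta^{-1/(1+\nu)}$ from smaller $q$ gives $K(\eta)\le C\eta^{-\nu/(1+\nu)}$. Part (c) is the case $\nu=1/(m-2)$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies the hypothesis for each $\nu>1/(m-2)$, with a constant that also depends on $\nu$. This gives (d). ∎

If $1,\theta_3,\dots,\theta_m$ form a basis of a real number field, then $\theta$ is badly approximable (Schmidt, 1980, Chapter II). This gives the second and fourth rows below.

| Nominal rates | Order of the optimal condition number |
|---|---|
| $1,\ \frac12,\ \frac14$ | $\eta^{-1}$ |
| $1,\ \frac12,\ 2^{-\sqrt2}$ | $\eta^{-1/2}$ |
| $1,\ \frac12,\ \dots,\ 2^{-(m-1)}$ | $\eta^{-1}$ |
| $\alpha_j=2^{-\theta_j}$ with $\theta_j=2^{(j-2)/(m-1)}$, $2\le j\le m$ | $\eta^{-1/(m-1)}$ |

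Beyond the third sensor, additional back-ups do not improve the order if all nominal rates are powers of two. With well-chosen rates, each one improves the exponent.

## 6 Conclusion

For worst-case relative errors in $L^p$, the two-sensor recovery theorem cannot be strengthened to a linear stability estimate. Such an estimate, up to a constant factor in the signal, needs a third sensor and a sampling rate that is not piecewise constant with finitely many pieces. When the rates stay within a small fraction $\eta$ of fixed, distinct nominal values, the best constant has order $K(\eta)$.

The lower bounds allow arbitrary continuous signals and adversarial errors. They do not rule out consistency under independent noise or under a prior on the signal. The upper bounds assume identical sensors and known exposures. Their constants have not been optimized and may be large.

## A Appendix

### A.1 The Hecke Bound

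Obtaining expanding sets of transformations from Hecke operators is a classical method (Lubotzky et al., 1986). We use it in the following form.

Let $\Gamma=\mathrm{SL}_2(\mathbb Z)$. Normalize the Haar measure $\mu$ of $\mathrm{SL}_2(\mathbb R)$ so that $\Gamma\backslash\mathrm{SL}_2(\mathbb R)$ has volume $1$. For $n\ge1$, put

$$S_n=\Gamma\,\mathrm{diag}(2^n,2^{-n})\,\Gamma,\qquad\Delta_n=|\Gamma\backslash S_n|,\qquad\mathcal T_nF(\Gamma h)=\frac1{\Delta_n}\sum_{\gamma\in\Gamma\backslash S_n}F(\Gamma\gamma h).$$

By Theorem 1.1 of Clozel et al. (2001), there are absolute constants $C,\sigma>0$ such that

$$\Big\|\mathcal T_nF-\int F\,d\mu\Big\|_2\le C2^{-\sigma n}\|F\|_2\qquad\text{for all }F\in L^2(\Gamma\backslash\mathrm{SL}_2(\mathbb R)).$$

In this appendix, norms of functions on the group and on its quotient refer to $\mu$.

Let $B_r$ be the set of $h\in\mathrm{SL}_2(\mathbb R)$ within Frobenius distance $r$ of the identity. Then $B_r^{-1}=B_r$ and $B_rB_{r'}\subset B_{r+r'+rr'}$. Also $\mu(B_r)\asymp r^3$ for $r\le1$.

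The set $B_{1/10}$ injects into the quotient. Let $F_1,F_2$ be bounded functions supported in it. Applying the Hecke bound to their $\Gamma$-periodizations and unfolding gives

$$\Big|\frac1{\Delta_n}\sum_{\gamma\in S_n}\int F_1(\gamma h)F_2(h)\,d\mu(h)-\int F_1\,d\mu\int F_2\,d\mu\Big|\le C2^{-\sigma n}\|F_1\|_2\|F_2\|_2. \tag{9}$$

### A.2 Proof of Lemma 3

Let $\rho=c_0\eta$, where $c_0$ is a sufficiently small absolute constant. Take the least $n\ge1$ for which the factor $C2^{-\sigma n}$ in (9) is at most $\rho^4$. Write $S=S_n$ and $\Delta=\Delta_n$. Define $I=[-\rho,\rho]$ and

$$U=\left\{\begin{pmatrix}1&x\\0&1\end{pmatrix}\begin{pmatrix}\exp(y)&0\\z&\exp(-y)\end{pmatrix}:x,y,z\in I\right\}.$$

The variables $(x,y,z)$ are smooth coordinates near the identity, so $B_{c\rho}\subset U\subset B_{C\rho}$. Under the Möbius action, $h\in U$ sends $0$ to its coordinate $x$. By left invariance, the density of $\mu$ in these coordinates does not depend on $x$. Hence $h\mapsto h\cdot0$ pushes $\mu|_U$ forward to $\mu(U)/|I|$ times Lebesgue measure on $I$.

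Put $\mathcal G=S\cap UU^{-1}$ and $N=|\mathcal G|$. All functions to which we apply (9) are supported in $B_{C\rho}\subset B_{1/10}$.

*Lower count.* Choose $W=B_{c'\rho}$, with $c'$ absolute, such that $WW\subset U$. Fix $h\in U$. Applying (9) to $1_W$ and $1_{hW}$ gives

$$\sum_{\gamma\in S}\mu\{w\in W:\gamma hw\in W\}\ge\Delta\,\mu(W)\big(\mu(W)-\rho^4\big).$$

Each summand is at most $\mu(W)$, and it vanishes unless $\gamma h\in WW^{-1}\subset U$. Therefore

$$|\{\gamma\in S:\gamma h\in U\}|\ge c\Delta\rho^3\qquad(h\in U). \tag{10}$$

In particular, $N\ge1$.

*Upper count.* Every $\gamma\in\mathcal G$ maps $U$ into $V=UU^{-1}U$, and $\mu(V)\le C\rho^3$. Applying (9) to $1_V$ and $1_U$ gives $N\mu(U)\le C\Delta\rho^6$. Thus

$$N\le C\Delta\rho^3. \tag{11}$$

The matrices in $\mathcal G$ have bounded entries in $2^{-n}\mathbb Z$. So we also have $N\le C2^{4n}\le C\rho^{-16/\sigma}\le\eta^{-C_0}$, for a large absolute constant $C_0$.

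*Expansion.* Let $\varphi$ be bounded with mean zero on $I$. Put $F(h)=\varphi(h\cdot0)$ for $h\in U$, and $F=0$ elsewhere. Then $\int F\,d\mu=0$. We use $(a-b)^2\ge b^2-2ab$, with (10) for the square term and (9) for the cross term:

$$\sum_{\gamma\in S}\int_{U\cap\gamma^{-1}U}|F(\gamma h)-F(h)|^2\,d\mu(h)\ge\Delta(c\rho^3-2\rho^4)\|F\|_2^2 .$$

By (11), the right side is at least $cN\|F\|_2^2$. Only $\gamma\in\mathcal G$ contribute on the left. If $h$ and $\gamma h$ lie in $U$, then $x=h\cdot0$ and $\gamma\cdot x$ lie in $I$. Pushing forward to $I$ and cancelling the factor $\mu(U)/|I|$ gives

$$\int_I\varphi^2\le\frac CN\sum_{\gamma\in\mathcal G}\int_{I\cap\gamma^{-1}I}|\varphi(\gamma\cdot x)-\varphi(x)|^2\,dx. \tag{12}$$

*Rescaling.* Since $\mathcal G\subset B_{C\rho}$, the derivative of $x\mapsto\gamma\cdot x$ on $I$ is $(\gamma_{21}x+\gamma_{22})^{-2}=1+O(\rho)$. For small $c_0$, it is within $\eta$ of $1$. Conjugate the maps in $\mathcal G$ by the increasing affine bijection from $[0,1]$ to $I$, and call the results $\psi_1,\dots,\psi_N$. The conjugation preserves the derivative bound and inequality (12).

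For a measurable set $A\subset[0,1]$, apply the rescaled inequality to $1_A-|A|$. This gives

$$\tfrac12\min(|A|,1-|A|)\le|A|(1-|A|)\le\frac CN\sum_{i=1}^N\int_{[0,1]\cap\psi_i^{-1}[0,1]}|1_A\circ\psi_i-1_A| .$$

Integrating over the level sets of an arbitrary $\varphi\in L^1[0,1]$ and using (3) proves the lemma. ∎
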